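\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\iO}{\int_\Omega}
\newcommand{\dt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}

\begin{document}

\title{Global solutions and blow-up for an epidemic model\\ with density-dependent diffusion:\\ the critical decay exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study an SEIRS reaction-diffusion system in a bounded domain of $\R^d$. The transmission rates are bounded, and the four diffusion coefficients depend on space, time and the total density~$n$. Colli, Gilardi and Marinoschi obtained a bounded solution for $d\le3$ and coefficients lying between two positive constants. Here the coefficients are only locally bounded in~$n$. They may vanish at $n=0$, are locally bounded away from zero for $n>0$, and dominate a multiple of $n^{-\alpha}$ for $n\ge1$. If
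\[
0\le\alpha<\alpha_d:=\frac{10-3d+4\sqrt{3d+4}}{9d},
\]
we prove that all bounded nonnegative data generate a global weak solution that is bounded uniformly in time. The exponent is sharp for this class, endpoint included: for every nonnegative $\alpha\ge\alpha_d$ we construct space- and time-dependent coefficients and smooth data for which the solution becomes unbounded in finite time. If the diffusion coefficients of the susceptible and the exposed populations are comparable, a global solution exists for every $\alpha\ge0$ and every~$d$.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 35K57, 35K59, 35K65, 35B44, 35B45, 92D30.
\end{abstract}

\section{Introduction}

The spatial course of an epidemic depends on how people move, and mobility depends in turn on crowding and on the state of health. Compartmental models describe this by giving each compartment its own diffusion coefficient, which is a function of the total density. In the COVID-19 model of Viguerie et al.\ \cite{Vig}, for instance, the coefficients are proportional to that density, so they are neither bounded nor bounded away from zero. Congestion, or restrictions imposed in crowded areas, lead instead to coefficients that decay at high densities, possibly for some compartments only. It is therefore natural to ask which diffusion laws keep the densities bounded.

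A variant of the model in \cite{Vig}, with one diffusion law common to all compartments, was analyzed in \cite{ACGRR}. Distinct coefficients that do not depend on the density were treated in \cite{CGMR} and, for general systems with mass control, in \cite{FMTY}. Our starting point is the existence theorem of Colli, Gilardi and Marinoschi \cite{CGM}. It gives a bounded solution on finite time intervals, for $d\le3$ and distinct density-dependent coefficients lying between two positive constants. The closest later work we know is that of Yang, Morgan and Tang \cite{YMT}. They prove global existence and uniform bounds, in all dimensions and for a wide class of reactions, when the diffusion matrices have the form $D_j(x,t)\Phi(u)$. There the $D_j$ are bounded and uniformly elliptic, and the common factor $\Phi$ may vanish at zero, does not decay at infinity and grows at most polynomially. In all these works the ratios of the diffusion coefficients are bounded. Porous medium laws, in which each species responds to its own density, are studied in \cite{LP,FLT}. On the negative side, Pierre and Schmitt \cite{PS} showed that positivity and control of the mass do not by themselves prevent blow-up in reaction-diffusion systems.

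We consider the system of \cite{CGM}, namely
\begin{align}
&\dt s-\dive(\ka_s(n)\nabla s)=-\beta_i(n)\,si-\beta_e(n)\,se+\gamma r, \label{Is}\\
&\dt e-\dive(\ka_e(n)\nabla e)=\beta_i(n)\,si+\beta_e(n)\,se-(\sigma+\phi_e)e,\\
&\dt i-\dive(\ka_i(n)\nabla i)=\sigma e-\phi_r i,\\
&\dt r-\dive(\ka_r(n)\nabla r)=\phi_r i+\phi_e e-\gamma r,\\
&(s,e,i,r)(0)=(s_0,e_0,i_0,r_0), \label{Ic}
\end{align}
in a bounded domain $\Omega\subset\R^d$, with no flux through the boundary. The unknowns are the densities of susceptible, exposed, infected and recovered individuals, and $n:=s+e+i+r$. The diffusion coefficients and the bounded transmission rates $\beta_i,\beta_e$ depend on $(x,t)$ as well as on~$n$. The constant $\sigma$ is the rate of onset of symptoms, $\phi_e$ and $\phi_r$ are recovery rates, and $\gamma$ is the rate at which immunity is lost.

We allow each diffusion coefficient to vanish at $n=0$, to grow arbitrarily fast as $n\to\infty$, or to decay like $n^{-\alpha}$, independently of the other three. We then determine exactly the values of $\alpha\ge0$ for which a bounded solution always exists. The threshold is
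\begin{equation}
\alpha_d:=\frac{10-3d+4\sqrt{3d+4}}{9d},\qquad
\alpha_1\approx1.954,\quad \alpha_2\approx0.925,\quad \alpha_3\approx0.571 .
\label{alphad}
\end{equation}
This number is smaller than the mass-critical exponent $2/d$ of the fast diffusion equation, and it is positive exactly when $d\le11$. For $0\le\alpha<\alpha_d$ and bounded nonnegative data, we find a global solution with a bound that depends neither on time nor on any upper bound for the diffusion coefficients. For every nonnegative $\alpha\ge\alpha_d$, suitable space- and time-dependent coefficients produce blow-up in finite time. When $d\le2$, this happens even with diffusion coefficients bounded by~$1$. Finally, if $\ka_s$ and $\ka_e$ are comparable, a global solution exists for all $\alpha\ge0$ and all~$d$.

The $L^p$-energy method of \cite{FMTY,YMT} uses the comparability of the coefficients to absorb mixed gradient terms. We avoid such terms by testing each equation with a power of its own unknown. The powers differ from one equation to another, and they are chosen so that the function
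\[
W_\rho=\max\{1,\ s^{1/(1-2\rho)},\ e,\ i,\ r^{1/(1-\rho)}\}
\]
satisfies a closed energy inequality. Starting from the conservation of mass at $\rho=0$, we raise $\rho$ in small steps up to $1/3$, where all $L^p$ norms become available. The condition $\alpha<\alpha_d$ ensures that every step can be taken. When it fails, a value of $\rho$ at which the procedure stops provides the scales of the blow-up example.

Section~\ref{STAT} contains the hypotheses and the three theorems. The two existence results are proved in Section~\ref{EX}, and the example is built in Section~\ref{BU}.

\section{Statement of the problem and results}
\label{STAT}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with Lipschitz boundary. We set
\[
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad Q_T:=\Omega\times(0,T),\qquad Q:=\Omega\times(0,\infty).
\]
We regard $H$ as a subspace of $V^*$, and write $\langle\cdot,\cdot\rangle$ for the duality between $V^*$ and $V$ and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. It is convenient to number the compartments:
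\[
u=(u_1,u_2,u_3,u_4):=(s,e,i,r),\qquad (\ka_1,\ka_2,\ka_3,\ka_4):=(\ka_s,\ka_e,\ka_i,\ka_r).
\]
The functions $\ka_j,\beta_i,\beta_e:Q\times[0,\infty)\to[0,\infty)$ are Carath\'eodory functions, that is, measurable in $(x,t)$ and continuous in the last variable~$\zeta$. We abbreviate $\ka_j(x,t,n(x,t))$ by $\ka_j(n)$, and similarly for the others. For a.a.\ $(x,t)\in Q$ and $j=1,\dots,4$, we assume that
\begin{align}
&\underline\ka(\zeta)\le\ka_j(x,t,\zeta)\le\overline\ka(\zeta)\quad\text{for }\zeta\ge0,\ \text{ where }
\underline\ka,\overline\ka\in C^0([0,\infty)),\ \ \underline\ka>0\text{ on }(0,\infty), \label{hk1}\\
&\ka_j(x,t,\zeta)\ge\ka_*\,\zeta^{-\alpha}\quad\text{for }\zeta\ge1,\ \text{ where }\ka_*>0\text{ and }\alpha\ge0, \label{hk2}\\
&\beta_i,\beta_e\le\beta^*,\qquad \gamma\in L^\infty(0,\infty),\quad 0\le\gamma\le\gamma^*, \label{hb}\\
&s_0,e_0,i_0,r_0\in L^\infty(\Omega)\ \text{ are nonnegative.} \label{h0}
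\end{align}
Here $\beta^*,\gamma^*$, like $\sigma,\phi_e,\phi_r$, are positive constants. We put $n_0:=s_0+e_0+i_0+r_0$. By the \emph{structure} we mean $\Omega,\alpha,\ka_*,\beta^*,\gamma^*,\sigma,\phi_e,\phi_r$; the functions $\underline\ka$ and $\overline\ka$ are not part of it. With $F:=s\,(\beta_i(n)\,i+\beta_e(n)\,e)$, the reaction terms are
\[
f_1:=-F+\gamma r,\quad f_2:=F-(\sigma+\phi_e)e,\quad f_3:=\sigma e-\phi_r i,\quad f_4:=\phi_r i+\phi_e e-\gamma r .
\]

Since the diffusion may degenerate, gradients are defined by truncation. If $v\ge0$ and $(v-\delta)^+\in L^2(0,T;V)$ for all $\delta>0$, then $\nabla v$ denotes the field that equals $\nabla(v-\delta)^+$ on $\{v>\delta\}$ for every $\delta>0$ and vanishes on $\{v=0\}$.

\begin{definition}
A \emph{bounded solution on $(0,T)$} to \eqref{Is}--\eqref{Ic} is a quadruplet $u$ of nonnegative functions that satisfies \eqref{Ic} and, for $j=1,\dots,4$,
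\begin{align}
&u_j\in L^\infty(Q_T)\cap H^1(0,T;V^*),\qquad (u_j-\delta)^+\in L^2(0,T;V)\quad\text{for all }\delta>0,\notag\\
&\ka_j(n)|\nabla u_j|^2\in L^1(Q_T),\notag\\
&\langle\dt u_j,v\rangle+\iO\ka_j(n)\nabla u_j\cdot\nabla v=\iO f_j\,v\quad\text{a.e.\ in $(0,T)$, for all }v\in V. \label{weak}
\end{align}
A \emph{global solution} is a quadruplet defined on $Q$ that is a bounded solution on $(0,T)$ for every finite~$T$.
\end{definition}

If $\underline\ka(0)>0$, letting $\delta\to0$ shows that
\begin{equation}
u_j\in H^1(0,T;V^*)\cap L^2(0,T;V)\subset C^0([0,T];H), \label{reg}
\end{equation}
and the definition reduces to the one used in \cite{CGM}. Our main result is the following.

\begin{theorem}\label{Main}
Assume \eqref{hk1}--\eqref{h0} with $0\le\alpha<\alpha_d$. Then problem \eqref{Is}--\eqref{Ic} has a global solution such that
\begin{equation}
\|n\|_{L^\infty(Q)}\le K_1\qquad\text{and}\qquad \|n\|_{L^\infty(\Omega\times(t_0,\infty))}\le K_2(t_0)\quad\text{for every }t_0>0. \label{bounds}
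\end{equation}
The constant $K_1$ depends only on the structure and on $\|n_0\|_\infty$. The constant $K_2(t_0)$ depends only on the structure, on $t_0$ and on the total population $\|n_0\|_1$.
\end{theorem}

\begin{remark}
The existence theorem of \cite{CGM} is the case where $d\le3$, $\alpha=0$ and $\underline\ka,\overline\ka$ are positive constants. In that case its stability estimate in the spaces \eqref{reg} follows from \eqref{bounds} by taking $v=u_j$ in \eqref{weak}. For $d\le11$, Theorem~\ref{Main} also covers all laws
\[
\ka_j=\nu_j(x,t)\,n^{p_j}(1+n)^{-q_j},\qquad p_j\ge0,\quad q_j-p_j<\alpha_d,
\]
with measurable $\nu_j$ lying between positive constants, as well as laws of exponential growth.
\end{remark}

The restriction on $\alpha$ cannot be relaxed, not even to $\alpha\le\alpha_d$.

\begin{theorem}\label{Blow}
Let $\alpha\ge\max\{\alpha_d,0\}$ and $\beta_i=0$, and let $T,\beta^*,\gamma,\sigma,\phi_e,\phi_r$ be positive constants. Then there exist $T_*\in(0,T)$, smooth positive initial data, a measurable $\beta_e:Q\to[0,\beta^*]$, and Carath\'eodory functions $\ka_s$ and $\ka_e=\ka_i=\ka_r$ with the following properties.
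\begin{itemize}
\item[(i)] For some $\ka_0>0$ and $\omega\ge0$, with $\omega=0$ if $d\le2$,
\[
\ka_0(1+\zeta)^{-\alpha}\le\ka_j(x,t,\zeta)\le(1+\zeta)^{\omega}\quad\text{for all }(x,t)\in Q,\ \zeta\ge0.
\]
\item[(ii)] For every $T'<T_*$, problem \eqref{Is}--\eqref{Ic} has exactly one bounded solution on $(0,T')$, and $\|e\|_{L^\infty(Q_{T'})}\to\infty$ as $T'\nearrow T_*$.
\end{itemize}
In particular, \eqref{hk1}--\eqref{h0} hold and there is no bounded solution on $(0,T)$.
\end{theorem}

The last result shows that such an example needs an unbounded contrast between $\ka_s$ and~$\ka_e$. Its proof combines our estimates with the functional used in \cite{FMTY,YMT}.

\begin{theorem}\label{Comp}
Assume \eqref{hk1}--\eqref{h0} with any $\alpha\ge0$ and $d\ge1$, and suppose that
\begin{equation}
C_0^{-1}\ka_e\le\ka_s\le C_0\,\ka_e\quad\text{for some constant }C_0\ge1. \label{hcomp}
\end{equation}
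Then problem \eqref{Is}--\eqref{Ic} has a global solution. If $\alpha<2/d$, it has one that satisfies \eqref{bounds}, with constants that also depend on~$C_0$.
\end{theorem}

\begin{remark}
Sharpness refers to the class \eqref{hk1}--\eqref{hb}, in which, as in \cite{CGM}, the coefficients may depend on $(x,t)$. We do not claim blow-up for coefficients that depend on $n$ alone, and we do not exclude a continuation past $T_*$ as an unbounded solution. Theorems~\ref{Main} and~\ref{Comp} make no claim of uniqueness.
\end{remark}

The letter $c$ denotes positive constants that may change at each occurrence. Their dependence is specified in each part of the paper.

\section{Existence}
\label{EX}

\subsection{Two functional inequalities}

\begin{lemma}\label{Ineq}
{\rm(i)} Let $v\in V$ vanish outside a measurable set $A$ with $|A|\le|\Omega|/2$, and let $a\in L^\infty(A)$ be positive. Then, with $c$ depending only on $\Omega$,
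\begin{equation}
\iO v^2\le c\,|A|^{1/d}\,\|1/a\|_{L^d(A)}\int_A a|\nabla v|^2. \label{FK}
\end{equation}
{\rm(ii)} Let $m,q>0$, and let $W\in V\cap L^\infty(\Omega)$ satisfy $W\ge1$ and $\iO W^q\le N$. Then, with $c$ depending only on $\Omega,m,q,N$,
\begin{equation}
\iO W^m\le c+c\iO W^{m-2-2q/d}\,|\nabla W|^2. \label{GN}
\end{equation}
\end{lemma}

\begin{proof}
Let $d':=d/(d-1)\in(1,\infty]$. The function $v^2\in W^{1,1}(\Omega)$ vanishes on at least half of $\Omega$. Hence the Sobolev--Poincar\'e and H\"older inequalities give
\[
\|v^2\|_{d'}\le c\int_A|v||\nabla v|\le c\Big(\int_A a|\nabla v|^2\Big)^{1/2}\|v^2\|_{d'}^{1/2}\,\|1/a\|_{L^d(A)}^{1/2}.
\]
Since $\iO v^2\le|A|^{1/d}\|v^2\|_{d'}$, we obtain \eqref{FK}.

For $k\ge k_0:=(2N/|\Omega|)^{1/q}$ we have $|\{W>k\}|\le Nk^{-q}\le|\Omega|/2$. Applying \eqref{FK} with $a=1$ and $v=\min\{(W-k)^+,k\}$, we find
\[
k^m|\{W>2k\}|\le c\,k^{m-2-2q/d}\int_{\{k<W<2k\}}|\nabla W|^2 .
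\]
Now sum over $k=2^lk_0$, $l=0,1,\dots$, and use $\iO W^m\le(2k_0)^m|\Omega|+\sum_k(4k)^m|\{W>2k\}|$.
\end{proof}

\subsection{A priori estimates}

In this subsection \eqref{hk1}--\eqref{h0} hold, and $u$ is a bounded solution on $(0,T)$ with the regularity \eqref{reg}. We may thus use the usual chain rule for $\iO\Psi(u)$ whenever $\Psi$ is of class $C^1$ with locally Lipschitz gradient. The constants $c$ never depend on $T$, $\underline\ka$ or $\overline\ka$. Adding the equations \eqref{weak} with $v=1$ gives
\begin{equation}
\iO n(t)=\|n_0\|_1\quad\text{for all }t\in[0,T]. \label{mass}
\end{equation}
To treat both bounds in \eqref{bounds} at once, we call a nonnegative function of time \emph{controlled} if it is bounded on $(0,T)$ by a constant with the dependence stated for $K_1$, and on each $(t_0,T)$ by a constant with the dependence stated for $K_2(t_0)$. These constants may also depend on the exponents under consideration.

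For $0\le\rho\le1/3$ we set
\[
(b_1,b_2,b_3,b_4):=(1-2\rho,\,1,\,1,\,1-\rho),\qquad w_j:=\max\{1,u_j\}^{1/b_j},\qquad W_\rho:=\max_j w_j .
\]
Then $u_j\le W_\rho^{b_j}$ and $n\le4W_\rho$. Moreover,
\begin{equation}
W_{\rho'}\le W_\rho^{(1-2\rho)/(1-2\rho')}\quad\text{for }0\le\rho\le\rho'\le1/3, \label{change}
\end{equation}
because $1\le(1-\rho)/(1-\rho')\le(1-2\rho)/(1-2\rho')$. We also define
\[
P(\rho):=1+\frac{2\rho^2}{1-3\rho}\quad\text{for }0\le\rho<1/3,\qquad P(1/3):=\infty .
\]
In terms of $\xi:=1-3\rho\in(0,1]$,
\[
\frac2d\,P(\rho)-\rho=\frac1{9d}\Big(10-3d+\frac4\xi+(3d+4)\,\xi\Big).
\]
The right-hand side has its only minimum at $\xi=2/\sqrt{3d+4}<1$. Therefore
\begin{equation}
\alpha_d=\min_{0\le\rho<1/3}\Big(\frac2d\,P(\rho)-\rho\Big)<\frac2d . \label{minimum}
\end{equation}

\begin{lemma}\label{Energy}
Let $0<\rho\le1/3$, let $p$ be finite with $1<p\le P(\rho)$, and put $W:=W_\rho$. Then there is an absolutely continuous function $E$ on $[0,T]$ such that
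\begin{equation}
\frac1c\iO W^p\le E\le c\iO W^p,\qquad
E'+\frac1c\iO W^{p-2-\alpha}|\nabla W|^2\le c\iO W^{p+\rho}, \label{key}
\end{equation}
where $c$ depends only on the structure and on~$p$.
\end{lemma}

\begin{proof}
We take $v=w_j^{p-b_j}=\max\{1,u_j\}^{p/b_j-1}$ in \eqref{weak} and sum over~$j$. The time derivatives give $E'$, where
\[
E:=\sum_{j=1}^4\iO\Big(\min\{u_j,1\}+\frac{b_j}p\,w_j^p\Big).
\]
Since $1/3\le b_j\le1$, the first assertion holds. The diffusion terms give
\[
\sum_{j=1}^4 b_j(p-b_j)\iO\ka_j(n)\,w_j^{p-2}|\nabla w_j|^2\ \ge\ \frac{(p-1)\,\ka_*}{3\cdot4^\alpha}\iO W^{p-2-\alpha}|\nabla W|^2 .
\]
Indeed, $\nabla W=0$ a.e.\ on $\{W=1\}$. At almost every point of $\{W>1\}$ we have $1<n\le4W$, and $W=w_j$, $\nabla W=\nabla w_j$ for some~$j$.

For the reaction terms we have
\[
\sum_{j=1}^4 f_j\,w_j^{p-b_j}\le F\big(w_2^{p-1}-w_1^{p-b_1}\big)+\gamma^* r\,W^{p-1+2\rho}+\sigma e\,W^{p-1}+(\phi_r i+\phi_e e)\,W^{p-1+\rho}.
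\]
Since $r\le W^{1-\rho}$ and $e,i\le W$, the last three terms are at most $cW^{p+\rho}$. For the first one we distinguish two cases. Where $s\le W^\rho$, we have $F\le2\beta^*W^{1+\rho}$, so the term is at most $2\beta^*W^{p+\rho}$. Where $s>W^\rho$, we have
\[
w_1^{p-b_1}=s^{(p-1+2\rho)/(1-2\rho)}\ge W^{\rho(p-1+2\rho)/(1-2\rho)}\ge W^{p-1}\ge w_2^{p-1},
\]
so the term is nonpositive. The middle inequality holds because $(p-1)(1-3\rho)\le2\rho^2$, which is the assumption $p\le P(\rho)$.
\end{proof}

\begin{lemma}\label{Gain}
Suppose that \eqref{key} holds for some $\rho\in[0,1/3]$ and $p>1$. If $\iO W_\rho^q$ is controlled for some $q$ with $2q/d-\alpha>\rho$, then $\iO W_\rho^p$ is controlled.
\end{lemma}

\begin{proof}
Put $m:=p-\alpha+2q/d$, so that $m>p+\rho$. Consider a time interval on which $\iO W^q\le N$, and let $c$ depend on~$N$. By \eqref{key} and \eqref{GN},
\[
E'+\frac1c\iO W^m\le c+c\iO W^{p+\rho}.
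\]
The Young and Jensen inequalities then yield $E'+c^{-1}E^{m/p}\le c$. Used on $(0,T)$, this gives $E\le\max\{E(0),c\}$, and $E(0)$ is bounded in terms of $\|n_0\|_\infty$. Used on $(t_0/2,T)$, it gives
\[
E(t)\le c+c\,(t-t_0/2)^{-p/(m-p)}
\]
whatever the value of $E(t_0/2)$, since $m/p>1$. These are the two required bounds.
\end{proof}

\begin{proposition}\label{Lp}
If $0\le\alpha<\alpha_d$, then $\iO n^p$ is controlled for every $p\in(1,\infty)$.
\end{proposition}

\begin{proof}
Choose $\eta>0$ such that $1/(3\eta)$ is an integer and $15\eta<\alpha_d-\alpha$. As $\alpha_d<2$, we have $6\eta<1$. For $\rho=0$, the integral $\iO W_\rho^{P(\rho)}$ is controlled by \eqref{mass}, since $P(0)=1$ and $W_0\le1+n$.

Suppose that $\iO W_\rho^{P(\rho)}$ is controlled for some $\rho\le1/3-\eta$, and let $\rho':=\rho+\eta$. We have $(1-2\rho')/(1-2\rho)\ge1-6\eta$. Thus \eqref{change} shows that $\iO W_{\rho'}^q$ is controlled for $q:=(1-6\eta)P(\rho)$. By \eqref{minimum} and $\alpha_d+\rho\le7/3$,
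\[
\frac{2q}d-\alpha\ge(1-6\eta)(\alpha_d+\rho)-\alpha\ge\rho+(\alpha_d-\alpha)-14\eta>\rho' .
\]
Lemmas~\ref{Energy} and~\ref{Gain} imply that $\iO W_{\rho'}^p$ is controlled for every finite $p\in(1,P(\rho')]$. After finitely many steps we reach $\rho'=1/3$, where every finite $p>1$ is allowed. Since $n\le4W_{1/3}$, the proof is complete.
\end{proof}

The step from $L^p$ to $L^\infty$ is a weighted form of the De Giorgi--Stampacchia truncation argument. It is valid for every $\alpha\ge0$.

\begin{lemma}\label{Sup}
Let $p:=d\max\{4,\alpha\}$. If $\iO n^p\le N$ on $(0,T)$, then $\|n\|_{L^\infty(Q_T)}$ is bounded in terms of the structure, $N$ and $\|n_0\|_\infty$. If $\iO n^p$ is controlled, then so is $t\mapsto\|n(t)\|_\infty$.
\end{lemma}

\begin{proof}
For the bound on $(0,T)$, let $\chi:=1$. For the bound on $(t_0,T)$, let $\chi$ be the continuous function of time that equals $0$ up to $t_0/2$, equals $1$ from $t_0$ on, and is affine in between. Below, $c$ depends only on the structure, on $\chi$ and on a bound for $\iO n^p$ on the support of~$\chi$.

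Fix $j$. The function $z:=\chi u_j$ solves $\dt z-\dive(\ka_j(n)\nabla z)=g$, where $g:=\chi f_j+\chi'u_j$. Since $|f_j|\le c(1+n^2)$, we have $\|g(t)\|_{2d}\le c$. Set
\[
A_k(t):=\{z(t)>k\},\qquad \mu(k):=\sup_t|A_k(t)|,\qquad y(t):=\iO|(z(t)-k)^+|^2,
\]
for $k\ge k_0:=\max\{1,\|z(0)\|_\infty,2\|n_0\|_1/|\Omega|\}$. Then $y(0)=0$, and $\mu(k)\le|\Omega|/2$ by \eqref{mass}. On $A_k(t)$ we have $n>1$, so \eqref{hk2} gives $\|1/\ka_j(n)\|_{L^d(A_k(t))}\le c$. If $\mu(k)>0$, we test by $(z-k)^+$ and use \eqref{FK} to get
\[
\frac12\,y'+\frac1c\,\mu(k)^{-1/d}\,y\le c\,\mu(k)^{(1-1/d)/2}\,y^{1/2}.
\]
By the Young inequality, $y'+c^{-1}\mu(k)^{-1/d}y\le c\,\mu(k)$, whence $y\le c\,\mu(k)^{1+1/d}$. The last bound is trivial if $\mu(k)=0$. Consequently
\[
(l-k)^2\mu(l)\le c\,\mu(k)^{1+1/d}\quad\text{for all }l>k\ge k_0 .
\]
By Stampacchia's lemma \cite[Ch.~II, Lemma~B.1]{KS}, a nonincreasing nonnegative function with this property vanishes at $k_0+c\,\mu(k_0)^{1/(2d)}$. Hence $z\le k_0+c$. For the second choice of $\chi$ we have $z(0)=0$, so $k_0$ does not involve $\|n_0\|_\infty$.
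\end{proof}

\subsection{Proof of Theorem~\ref{Main}}
\label{LIMIT}

\step{Approximation}
For $\eps\in(0,1)$ we set
\[
\ka_j^\eps(x,t,\zeta):=\eps+\ka_j(x,t,\min\{\zeta,1/\eps\}),\qquad
\beta_i^\eps:=\frac{\beta_i}{1+\eps\zeta},\qquad \beta_e^\eps:=\frac{\beta_e}{1+\eps\zeta}.
\]
These functions satisfy \eqref{hk2}--\eqref{hb} with unchanged constants, and $\ka_j^\eps$ lies between two positive constants. We solve the corresponding problem up to the time $T=1/\eps$ by the Schauder theorem, as in \cite{CGM}, but decoupling the equations so that any $d$ is allowed.

Let $\nu:=\beta^*/\eps+\gamma^*+\sigma+\phi_e+\phi_r$ and
\[
\mathcal K:=\{z\in L^2(Q_T)^4:\ 0\le z_j\le\|n_0\|_\infty\exp(\nu t)\ \text{ a.e., for }j=1,\dots,4\}.
\]
For $z\in\mathcal K$, put $n_z:=\sum_jz_j$ and $G:=\beta_i^\eps(n_z)z_3+\beta_e^\eps(n_z)z_2$, so that $0\le G\le\beta^*/\eps$. Let $u$ solve the four linear Neumann problems
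\begin{gather*}
\dt u_j-\dive(\ka_j^\eps(n_z)\nabla u_j)+m_ju_j=g_j,\\
(m_j):=(G,\ \sigma+\phi_e,\ \phi_r,\ \gamma),\qquad (g_j):=(\gamma z_4,\ Gz_1,\ \sigma z_2,\ \phi_rz_3+\phi_ez_2),
\end{gather*}
with the initial values \eqref{Ic}. Since $0\le g_j\le\nu\|n_0\|_\infty\exp(\nu t)$, the weak maximum principle gives $u\in\mathcal K$. The energy estimate bounds $u_j$ in $H^1(0,T;V^*)\cap L^2(0,T;V)$ independently of~$z$. Thus the map $z\mapsto u$ has relatively compact range by the Aubin--Lions lemma. If $z^l\to z$ in $\mathcal K$, then along a subsequence all coefficients and right-hand sides converge boundedly and almost everywhere. Every weak limit of the solutions then solves the linear problems associated with $z$, and uniqueness for those problems shows that the map is continuous. A fixed point $u^\eps$ is a bounded solution of the approximating problem and satisfies \eqref{reg}.

By Proposition~\ref{Lp} and Lemma~\ref{Sup}, $n^\eps$ satisfies the bounds \eqref{bounds} up to the time $1/\eps$, with constants independent of~$\eps$.

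\step{Passage to the limit}
Fix $T>0$. In this step we use only that $n^\eps\le K$ in $Q_T$ for some $K$ and all small $\eps$, and $c$ may depend on anything but $\eps$ and~$\delta$. For small $\eps$, the functions $a_j^\eps:=\ka_j^\eps(n^\eps)=\eps+\ka_j(n^\eps)$ and the reaction terms are uniformly bounded. Testing by $\min\{u_j^\eps,\delta\}$ gives
\begin{equation}
\int_{Q_T\cap\{u_j^\eps<\delta\}}a_j^\eps|\nabla u_j^\eps|^2\le c\,\delta\quad\text{for every }\delta>0. \label{small}
\end{equation}
The choice $\delta=K+1$ shows that $(a_j^\eps)^{1/2}\nabla u_j^\eps$ is bounded in $L^2(Q_T)^d$. Hence $\dt u_j^\eps$ is bounded in $L^2(0,T;V^*)$. For fixed $\delta\in(0,K)$ we have $a_j^\eps\ge\min_{[\delta,K]}\underline\ka>0$ on $\{u_j^\eps>\delta\}$, so $(u_j^\eps-\delta)^+$ is bounded in $L^2(0,T;V)$.

Since $H$ is compactly embedded in $V^*$, the Ascoli theorem gives a subsequence along which $u_j^\eps$ converges in $C^0([0,T];V^*)$. Let $w:=u_j^\eps-u_j^{\eps'}$ and $w_\delta:=(u_j^\eps-\delta)^+-(u_j^{\eps'}-\delta)^+$. Then $|w-w_\delta|\le\delta$, and so
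\[
\int_{Q_T}w^2\le\|w\|_{L^2(0,T;V^*)}\|w_\delta\|_{L^2(0,T;V)}+c\,\delta .
\]
Letting $\eps,\eps'\to0$ and then $\delta\to0$, we see that the subsequence converges in $L^2(Q_T)$ to some~$u_j$. We may assume that it converges a.e.\ and that $(a_j^\eps)^{1/2}\nabla u_j^\eps$ has a weak limit $\xi_j$ in $L^2(Q_T)^d$.

Now $a_j^\eps\to\ka_j(n)$ and the reaction terms converge to $f_j$, boundedly and a.e. Moreover, $(u_j^\eps-\delta)^+\to(u_j-\delta)^+$ weakly in $L^2(0,T;V)$. By \eqref{small} and lower semicontinuity,
\[
\int_{Q_T}\big|\xi_j-\ka_j(n)^{1/2}\nabla(u_j-\delta)^+\big|^2\le c\,\delta .
\]
Letting $\delta\to0$ gives $\xi_j=\ka_j(n)^{1/2}\nabla u_j$. Thus $a_j^\eps\nabla u_j^\eps\to\ka_j(n)\nabla u_j$ weakly in $L^2(Q_T)^d$, and $u$ is a bounded solution on $(0,T)$. A diagonal argument over $T=1,2,\dots$ yields a global solution, which inherits \eqref{bounds}. \qed

\subsection{Proof of Theorem~\ref{Comp}}

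The coefficients $\ka_j^\eps$ also satisfy \eqref{hcomp}. We estimate $u^\eps$, dropping the index $\eps$ and counting $C_0$ as part of the structure. For an integer $p\ge2$ and $\vartheta:=2C_0^{1/2}$, consider the polynomial
\[
\mathcal H(s,e):=\sum_{l=0}^p\binom pl\vartheta^{l^2}s^le^{p-l},
\]
which is the one used in \cite{FMTY,YMT} and goes back to \cite{MX,Kou}. We test the four equations by $\partial_s\mathcal H$, $\partial_e\mathcal H$, $p\,i^{p-1}$ and $p\,r^{p-1}$, respectively. Comparing coefficients shows that $\partial_s\mathcal H\ge\partial_e\mathcal H\ge0$. So the total contribution of $F$ is nonpositive, and the other reaction terms are at most $cW_0^p$. The first two diffusion terms give the integral of
\[
p(p-1)\sum_{l=0}^{p-2}\binom{p-2}l s^le^{p-2-l}\Big[\vartheta^{(l+2)^2}\ka_s|\nabla s|^2+\vartheta^{(l+1)^2}(\ka_s+\ka_e)\nabla s\cdot\nabla e+\vartheta^{l^2}\ka_e|\nabla e|^2\Big].
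\]
Since $\ka_s+\ka_e\le\vartheta(\ka_s\ka_e)^{1/2}$, the modulus of the middle term in the bracket is at most half the sum of the other two. Hence the four diffusion terms together dominate
\[
\frac1c\sum_{j=1}^4\iO\ka_j(n)\,u_j^{p-2}|\nabla u_j|^2\ \ge\ \frac1c\iO W_0^{p-2-\alpha}|\nabla W_0|^2 .
\]
Therefore $E:=\iO(1+\mathcal H+i^p+r^p)$ satisfies \eqref{key} with $\rho=0$, for every integer $p\ge2$.

The Gronwall lemma and Lemma~\ref{Sup} now bound $n^\eps$ on each $Q_T$, uniformly for $\eps<1/T$. The passage to the limit in Subsection~\ref{LIMIT} then gives a global solution. If $\alpha<2/d$, Lemma~\ref{Gain} applies with $\rho=0$ and $q=1$, and Lemma~\ref{Sup} yields \eqref{bounds}. \qed

\section{Blow-up}
\label{BU}

This section proves Theorem~\ref{Blow}. The solution goes through infinitely many stages, each made of two phases. In the first phase there is no transmission, and a peak of exposed individuals of height $k$ produces, in a time $\tau$, a susceptible density of order $\tau^2k$. In the second phase the susceptibles move fast and feed a much higher and narrower peak of exposed individuals. We first realize this in a linear system and then read the nonlinear coefficients off its solution. Fitting the equations to a solution built in advance is also the strategy of \cite{PS}.

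\subsection{Profiles and parameters}

Property (i) becomes weaker as $\alpha$ grows, so we may assume that $\alpha=\max\{\alpha_d,0\}$. Then $0\le\alpha<2/d$. By \eqref{minimum} and continuity, there is $\rho\in(0,1/3)$ with $\frac2dP(\rho)-\rho=\alpha$. If $d\le2$, this $\rho$ is the minimum point, and \eqref{alphad} shows that
\begin{equation}
1-3\rho=2/\sqrt{3d+4}<\alpha\qquad(d\le2). \label{lowd}
\end{equation}
We set $\theta:=1-\alpha d/2\in(0,1]$, $\lambda:=(1-2\rho)/\rho>1$ and $q:=P(\rho)-1$. Then
\begin{equation}
\theta-\rho d/2=-q,\qquad \lambda\rho=1-2\rho,\qquad \lambda q=q+2\rho. \label{ident}
\end{equation}
We also fix the constants
\[
\mu:=\sigma+\phi_e+\gamma,\qquad \delta:=\exp(-d-1),\qquad \eta:=\tfrac12\exp(-22d^2),
\]
and we put $\omega:=0$ if $d\le2$ and $\omega:=3(\lambda+1)$ if $d\ge3$. We assume $0\in\Omega$, write $B_R$ for the ball of radius $R$ centered at $0$, and fix a closed ball $D\subset\Omega$ centered at~$0$.

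Our peaks have the Barenblatt shape of fast diffusion (see \cite{Vaz}). Let $\Phi(y):=(1+\alpha|y|^2/2)^{-1/\alpha}$, to be read as $\exp(-|y|^2/2)$ if $\alpha=0$. Then $\exp(-|y|^2/2)\le\Phi\le1$, and $\Phi\in L^1(\R^d)$ because $\alpha<2/d$. For $k,\tau>0$ we define
\[
U_{k,\tau}(x):=k\,\Phi(y),\qquad y:=(k^\alpha/\tau)^{1/2}x .
\]
Direct computation shows that $U=U_{k,\tau}$ satisfies
\begin{gather}
U^{-\alpha}=k^{-\alpha}+\frac{\alpha|x|^2}{2\tau},\qquad U^{-\alpha}\nabla U=-\frac{xU}\tau,\qquad \int_{\R^d}U=k^\theta\tau^{d/2}\int_{\R^d}\Phi, \label{U1}\\
-\dive(U^{-\alpha}\nabla U)=\big(d-|y|^2\Phi(y)^\alpha\big)\frac U\tau,\qquad k\,\partial_kU=\Phi(y)^\alpha\,U. \label{U2}
\end{gather}
Moreover, $U_{k,\tau}$ is nondecreasing in $k$ and in $\tau$, and $\delta U_{k,\tau}=U_{\delta k,\delta^\alpha\tau}$. For $k>1$, the set $\{U_{k,\tau}>1\}$ is contained in $\{|x|^2<2\tau\log k\}$.

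Given a large number $\ell_0$, we set, for $m=0,1,\dots$,
\[
\ell_m:=\lambda^m\ell_0,\qquad k_m:=\exp(\ell_m),\qquad \tau_m:=\ell_m\,k_m^{-\rho},\qquad t_{m+1}:=t_m+\tau_m+\tau_{m+1},
\]
with $t_0:=0$. The factor $\ell_m$ in $\tau_m$ is what allows us to reach the endpoint $\alpha=\alpha_d$. Since $\tau_m\le c/\ell_m$, the limit $T_*:=\lim t_m$ is at most $c/\ell_0$. We take $\ell_0$ so large that $T_*<T$ and $\exp(-\mu T_*)\ge1/2$.

Within the stage $[t_m,t_{m+1})$ we write $\ell,k,\tau$ for $\ell_m,k_m,\tau_m$, and $k_+,\tau_+$ for $k_{m+1},\tau_{m+1}$. We further put
\begin{gather*}
U:=U_{k,\tau},\qquad U_+:=U_{k_+,\tau_+},\qquad R:=(\tau k^{-\alpha})^{1/2},\qquad h:=\frac{\gamma\phi_e\delta}{40}\,\tau^2k,\\
L:=\log\frac{k_+}{\delta k}=(\lambda-1)\ell+d+1 .
\end{gather*}
In this section $c$ is independent of $m$ and $\ell_0$. From \eqref{ident} we obtain
\begin{equation}
\frac{\tau}{\tau_+}=\frac{k^{1-3\rho}}\lambda,\qquad \frac{R^2}{\tau_+}=\frac{k^{1-3\rho-\alpha}}\lambda,\qquad h\,\tau_+\ge\frac{\ell^3}c,\qquad \int_{\R^d}U_+\le\frac c{\ell^2}\,hR^d . \label{scales}
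\end{equation}
For the last relation, note that $\int U_+$ and $hR^d$ are constant multiples of $\ell^{d/2}k^{-\lambda q}$ and $\ell^{2+d/2}k^{-q-2\rho}$, respectively. Enlarging $\ell_0$, we can assume that at every stage
\begin{equation}
\begin{gathered}
B_{2R}\cup\{U>1\}\subset D,\qquad \mu\tau\le\frac\theta2,\qquad \frac{\delta^\alpha\tau}{\tau_+}\ge\frac{4L}\theta\ge1,\\
\eta h\ge\max\{k^{1/3},4L\},\qquad \frac{2L}{\eta h\tau_+}\le\beta^* .
\end{gathered}
\label{large}
\end{equation}
Two more largeness conditions, also uniform in $m$, will appear below.

\subsection{A linear system}

We define two diffusion coefficients $a,a_s$ and a force of infection $G$ on $Q_{T_*}$. In each phase, $t$ is measured from the beginning of that phase.

In the \emph{first phase} of stage $m$, which has length $\tau$, we set
\[
a=a_s:=\min\{1,U^{-\alpha}\},\qquad G:=0 .
\]
In the \emph{second phase}, which has length $\tau_+$, we use the growing profile
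\[
\widetilde U(\cdot,t):=U_{K(t),\tau_+},\qquad K(t):=\delta k\exp(Lt/\tau_+).
\]
It increases in time from $U_{\delta k,\tau_+}$ to $U_+$, and $U_{\delta k,\tau_+}\le\delta U$ since $\tau_+\le\delta^\alpha\tau$. We set
\[
a:=\min\{1,\widetilde U^{-\alpha}\},\qquad
G:=\frac{2L}{\eta h\tau_+}\,\widetilde U\,\mathbf 1_{B_R},\qquad
a_s:=\begin{cases}\Lambda:=(\eta h)^\omega&\text{in }B_R,\\ b&\text{in }B_{2R}\setminus B_R,\\ 1&\text{elsewhere,}\end{cases}
\]
where $b$ is the value of $a$ at $|x|=2R$, $t=0$. By monotonicity, $a\le b\le1$ in $B_{2R}$. By \eqref{U1} and \eqref{large},
\begin{equation}
b\le(\delta k)^{-\alpha}+2\alpha R^2/\tau_+\le5R^2/\tau_+ . \label{bb}
\end{equation}
In both phases $a\le a_s$ everywhere, and $a=a_s=1$ outside~$D$.

Consider the linear system
\begin{equation}
\begin{aligned}
&\dt s-\dive(a_s\nabla s)+Gs=\gamma r, &\quad&\dt e-\dive(a\nabla e)+(\sigma+\phi_e)e=Gs,\\
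&\dt i-\dive(a\nabla i)+\phi_r i=\sigma e, &&\dt r-\dive(a\nabla r)+\gamma r=\phi_r i+\phi_e e,
\end{aligned}
\label{lin}
\end{equation}
with no-flux conditions and the data
\[
s_0=i_0=r_0:=2,\qquad e_0:=2+U_{k_0,\tau_0}.
\]
For $T'<T_*$, this system is uniformly parabolic and cooperative on $Q_{T'}$, with bounded coefficients. It therefore has a unique solution in the class \eqref{reg}, which is nonnegative and bounded on $Q_{T'}$. Comparison with $2\exp(-\mu t)$ on the whole interval $(0,T_*)$ gives
\begin{equation}
e\ge1\quad\text{and}\quad r\ge1\quad\text{in }Q_{T_*}. \label{floor}
\end{equation}

We will use the comparison principle in the following form. Let $z$ be a component of the solution, and write its equation on a phase as $\dt z-\dive(A\nabla z)+Mz=f$, with $M\ge0$. Let the function $\underline z$ and the vector field $X$ be Lipschitz continuous in $(x,t)$. Assume that $\underline z\le z$ at the beginning of the phase and outside $D$, and that
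\begin{equation}
A\nabla\underline z=X\quad\text{and}\quad \dt\underline z-\dive X+M\underline z\le f\qquad\text{a.e.\ in }\{\underline z>z\}. \label{CP}
\end{equation}
Then $\underline z\le z$ throughout the phase. Indeed, $w:=(\underline z-z)^+$ vanishes outside $D$, so $\iO w\dive X=-\iO A\nabla\underline z\cdot\nabla w$. Testing the equation by $w$ then gives $\frac12\frac d{dt}\iO w^2+\iO A|\nabla w|^2\le0$.

\begin{proposition}\label{Stage}
If $\ell_0$ is large enough, then $e(t_m)\ge U_{k_m,\tau_m}$ for every $m$, and
\begin{equation}
\delta^\alpha\,(1/e)^{\alpha}\le a\le a_s\le\max\{1,s\}^\omega,\qquad G\le\beta^*e\qquad\text{a.e.\ in }Q_{T_*}. \label{admiss}
\end{equation}
\end{proposition}

\begin{proof}
The first claim holds for $m=0$. We assume it for some $m$ and follow the solution through stage~$m$.

\step{First phase}
Let
\[
\underline e:=\exp\big(-(d+1)t/\tau\big)\,U,\qquad \underline r:=\phi_e\,t\,\underline e,\qquad \underline s:=\tfrac12\gamma\phi_e\,t^2\,\underline e-1 .
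\]
Since $\mu\tau\le1$, these functions are at most $U$, $U$ and $U-1$, respectively. By \eqref{floor} and $s\ge0$, they can exceed $e$, $r$ and $s$ only in $\{U>1\}\subset D$, where $a=a_s=U^{-\alpha}$. By \eqref{U2},
\[
\dt\underline e-\dive(U^{-\alpha}\nabla\underline e)+\mu\underline e\le0 ,
\]
and consequently
\[
\dt\underline r-\dive(U^{-\alpha}\nabla\underline r)+\gamma\underline r\le\phi_e\underline e,\qquad
\dt\underline s-\dive(U^{-\alpha}\nabla\underline s)\le\gamma\underline r .
\]
Applying \eqref{CP} three times, with $X=U^{-\alpha}\nabla\underline z$, we get in turn $e\ge\underline e$, $r\ge\underline r$ and $s\ge\underline s$. In particular,
\begin{equation}
e\ge\delta U\ \text{ during the first phase},\qquad s\ge2h\ \text{ in $B_{2R}$ at its end}. \label{endone}
\end{equation}
For the second bound we used $\Phi\ge\exp(-2)>1/8$ on $\{|y|\le2\}$, which gives $\underline s(\tau)\ge\frac52h-1\ge2h$ in $B_{2R}$.

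\step{Second phase: the susceptibles}
We claim that
\begin{equation}
s\ge\eta h\quad\text{in $B_R$ during the second phase.} \label{reservoir}
\end{equation}
Put $g:=4LU_+/(\eta\tau_+)$, so that $2hG\le g$, and let $g_\varrho$ be the mean value of $g$ over $B_\varrho$. By \eqref{scales}, $g_R\le c\,h/(\ell\tau_+)$. Hence $g_R\le h/\tau_+$ if $\ell_0$ is large. Also, $g\le hk_+/\tau_+$ by \eqref{large}. As $g$ is positive and radially decreasing, it follows that
\begin{equation}
g_R\le g_\varrho\le\frac h{\tau_+}\min\{k_+,(R/\varrho)^d\}\quad\text{for }0<\varrho\le R. \label{means}
\end{equation}
Let $Z$ be the continuous radial function defined by
\[
Z=h\big((2-|x|/R)^+\big)^2\ \text{ for }|x|\ge R,\qquad
\Lambda\nabla Z=\Big(\frac{g_{|x|}-g_R}d-\frac{2bh}{R^2}\Big)x\ \text{ for }|x|<R .
\]
The field $Y:=a_s\nabla Z$ equals $-2bhx/R^2$ on both sides of $\{|x|=R\}$ and vanishes for $|x|\ge2R$. It is Lipschitz continuous.

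By \eqref{bb}, \eqref{means} and \eqref{scales}, we have in $B_R$
\[
\frac{|Z-h|}h\le\frac{k^{1-3\rho-\alpha}}{\Lambda}\Big(5+\int_0^1\xi\min\{k_+,\xi^{-d}\}\,d\xi\Big).
\]
If $d\le2$, the integral is at most $(1+\lambda\ell)/2$ and $\Lambda=1$, so the right-hand side tends to zero as $\ell\to\infty$ by \eqref{lowd}. If $d\ge3$, the integral is at most $k^\lambda$ and $\Lambda\ge k^{\lambda+1}$, so the same is true. Thus $h/2\le Z\le2h$ in $B_R$, provided that $\ell_0$ is large.

Since $\dive(g_{|x|}\,x)=d\,g$, we obtain in $B_R$
\[
-\dive Y+GZ=-g+g_R+\frac{2dbh}{R^2}+GZ\le\frac{(1+10d)\,h}{\tau_+}\le\frac{22d^2}{\tau_+}\,Z .
\]
In $B_{2R}\setminus B_R$ we have $G=0$. There, with $w:=2-|x|/R$,
\[
-\dive Y\le\frac{bh}{R^2}\,(2dw-2)\le\frac{bh}{R^2}\,\frac{d^2w^2}2\le\frac{22d^2}{\tau_+}\,Z .
\]
Hence $\underline z:=\exp(-22d^2t/\tau_+)\,Z$ satisfies \eqref{CP} for the equation of $s$, with $X=a_s\nabla\underline z$. It vanishes outside $B_{2R}$, and it lies below $s$ at the beginning of the phase by \eqref{endone}. So $s\ge\underline z$, and \eqref{reservoir} follows from the definition of~$\eta$.

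\step{Second phase: the exposed}
Let $y:=(K(t)^\alpha/\tau_+)^{1/2}x$. We use \eqref{U2} together with $\mu\tau_+\le\theta/2$, $\alpha\le2$ and $L\ge d+1$ to find
\begin{align*}
\dt\widetilde U-\dive(\widetilde U^{-\alpha}\nabla\widetilde U)+\mu\widetilde U
&=\frac{\widetilde U\,\Phi(y)^\alpha}{\tau_+}\Big[L+(d+\mu\tau_+)\Big(1+\frac{\alpha|y|^2}2\Big)-|y|^2\Big]\\
&\le\frac{\widetilde U\,\Phi(y)^\alpha}{\tau_+}\Big[2L-\frac\theta2|y|^2\Big].
\end{align*}
Outside $B_R$ we have $|y|^2\ge\delta^\alpha\tau/\tau_+\ge4L/\theta$, so the last expression is nonpositive. In $B_R$ it is at most $2L\widetilde U/\tau_+$, which does not exceed $Gs$ by \eqref{reservoir}. At the beginning of the phase, $\widetilde U\le\delta U\le e$. Finally, $\{\widetilde U>e\}$ is contained in $\{\widetilde U>1\}$, where $a=\widetilde U^{-\alpha}$ and $x\in\{U_+>1\}\subset D$. The comparison principle gives $e\ge\widetilde U$ during the second phase. In particular $e(t_{m+1})\ge U_+$, which completes the induction.

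\step{The bounds \eqref{admiss}}
We have $e\ge\delta\max\{1,U\}$ in the first phase and $e\ge\max\{1,\widetilde U\}$ in the second. This gives the lower bound for~$a$. The coefficient $a_s$ can exceed $1$ only in $B_R$ during the second phase, where $a_s=(\eta h)^\omega\le s^\omega$ by \eqref{reservoir}. Lastly, in the second phase $G\le\beta^*\widetilde U\le\beta^*e$ by \eqref{large}.
\end{proof}

\subsection{Proof of Theorem~\ref{Blow}}

Let $u=(s,e,i,r)$ be the solution of \eqref{lin}, with total density $n$, and put $\ka_0:=\delta^\alpha$. On $Q_{T_*}$ we define
\[
\beta_e:=G/e,\qquad (a_1,a_2,a_3,a_4):=(a_s,a,a,a),
\]
and for $t\ge T_*$ we set $\beta_e:=0$ and $a_j:=1$. By \eqref{admiss}, $0\le\beta_e\le\beta^*$. Next, let
\[
\ka_j(x,t,\zeta):=\min\big\{(1+\zeta)^\omega,\ \max\{a_j(x,t),\ \ka_0(1+\zeta)^{-\alpha}\}\big\}.
\]
These are Carath\'eodory functions that satisfy (i). Since $n\ge\max\{1,s,e\}$, the bounds \eqref{admiss} show that, a.e.\ in $Q_{T_*}$,
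\begin{equation}
\ka_j(x,t,\zeta)=a_j(x,t)\qquad\text{whenever }\ \zeta\ge n(x,t)-1\ \text{ or }\ x\notin D. \label{inactive}
\end{equation}
Also $\beta_e\,se=Gs$. Hence $u$ is a bounded solution to \eqref{Is}--\eqref{Ic} on $(0,T')$ for every $T'<T_*$. By Proposition~\ref{Stage}, $\|e(t_m)\|_\infty\ge k_m$. As $e$ is continuous in time with values in $H$, it follows that $\|e\|_{L^\infty(Q_{T'})}\to\infty$ as $T'\nearrow T_*$.

It remains to prove uniqueness. Let $\widehat u$ be another bounded solution on $(0,T')$, $T'<T_*$, with total density $\widehat n$. By (i), each component of $u$ and $\widehat u$ satisfies \eqref{reg} and solves a uniformly parabolic linear equation with bounded coefficients, bounded right-hand side and smooth initial datum. By the De Giorgi--Nash theorem \cite[Ch.~III, Thm.~10.1]{LSU}, bounded solutions of such equations are continuous on $D\times[0,T']$.

Let $t'$ be the largest time in $[0,T']$ such that $\widehat u=u$ on $[0,t']$, and suppose that $t'<T'$. By continuity, $\widehat n\ge n-1$ on $D\times[t',t'']$ for some $t''>t'$. By \eqref{inactive}, on $(t',t'')$ both quadruplets solve the same semilinear system, whose diffusion coefficients are the $a_j(x,t)$. Its reaction terms are Lipschitz continuous on bounded sets, uniformly in $(x,t)$. Testing the differences of the equations by $\widehat u_j-u_j$ and applying the Gronwall lemma, we get $\widehat u=u$ on $[t',t'']$. This contradicts the choice of $t'$ and proves (ii).

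A bounded solution on $(0,T)$ would coincide with $u$ on $Q_{T_*}$, where $u$ is unbounded. So none exists. \qed

\end{document}
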